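# Variable selection in high-dimensional quantile varying coefficient models: two exact measurements of a Lipschitz trajectory remove the nonparametric cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a coefficient function must be for its covariate to be selected in a quantile varying coefficient model with $n$ subjects and $p\ge n$ covariates. The coefficients have smoothness $r\ge 3/2$. Each subject has a bounded number of visits, at least two, at independent random times unrelated to the subject. The trajectories have Hölder exponent $H\in(1/2,1]$, and the measurement error has size $\sigma\le1$. Under regularity conditions on the covariates and the error density, and with $s$ nonzero coefficients where $s^{12}\log p/n$ is small, the minimax squared signal strength for exact selection is of order
$$
\frac{\log p}{n}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{\frac{2r}{2r+1-H}}+\Big(\frac{\sigma^{1-1/(2H)}\sqrt{\log p}}{n}\Big)^{\frac{4r}{4r+1}} .
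$$
For Lipschitz trajectories measured without error this is $\log p/n$, as for constant coefficients. With one visit per subject, or with $H<1/2$, the classical nonparametric threshold cannot be improved. The bound is attained by a polynomial-time procedure based on linear programs. It needs $H$, $\sigma$ and the constants of the model, but not $r$ or the density of the visit times.

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani, 1993) let the effect of each covariate change over time. Their quantile versions (Kim, 2007; Wang et al., 2009) describe parts of the response distribution other than the mean and tolerate heavy tails. When there are many covariates, one must first decide which coefficient functions are nonzero.

Suppose that subject $i$ is seen at times $t_{i1},\dots,t_{iJ_i}\in[0,1]$. At a fixed quantile level $\tau\in(0,1)$, consider
$$
y_{ij}=x_{ij}'\beta(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J_i. \tag{1}
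$$
Here $\beta=(\beta_0,\dots,\beta_p)'$, the first entry of $x_{ij}$ is one, and $\epsilon_{ij}$ has $\tau$th quantile zero given $(x_{ij},t_{ij})$. The goal is to recover $S=\{k\ge1:\beta_k\not\equiv0\}$.

Tang et al. (2013) proposed adaptive group LASSO estimators for (1), including one computed by linear programming. For fixed $p$ and fixed $\beta$, they proved selection consistency and the squared error rate $n^{-2r/(2r+1)}$, leaving the within-subject dependence unspecified. Wang et al. (2008) treated the conditional mean, and Honda et al. (2019) studied quantile models with growing $p$. Arguments of this kind bound the estimation error and then ask the nonzero functions to exceed it. They do not show how weak a selectable effect can be, or whether following subjects over time changes the answer.

For independent noise the benchmarks are known. A constant coefficient can be selected at squared size of order $\log p/n$ (Wainwright, 2009). A function of smoothness $r$ in Gaussian white noise requires the polynomially larger size $(\sqrt{\log p}/n)^{4r/(4r+1)}$ (Ingster and Stepanova, 2014; Butucea and Stepanova, 2017).

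With boundedly many visits, existing longitudinal theory suggests that dependence affects only constants. See Lin and Carroll (2000) and Wang (2003) for kernel methods, Cai and Yuan (2011) for the mean curve, and Kalogridis and Van Aelst (2021) for robust and quantile curves. The minimax lower bounds for estimation behind this view, including the recent one of Patilea and Saidi (2026), use measurement noise of fixed size.

In this paper we find the selection threshold as a function of the regularity of the trajectories and the size of the measurement error. Under A1–A5 below, with $r\ge3/2$, $H>1/2$, $p\ge n$ and $s^{12}\log p/n$ small, the upper and lower bounds match up to constants. In particular, two exact measurements of each Lipschitz trajectory make selection as easy as it is for constant coefficients. To our knowledge, a change in the order of the selection threshold caused by within-subject dependence has not been shown before.

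Several ingredients are borrowed. The preliminary fit is the $L_1$-penalized quantile regression of Belloni and Chernozhukov (2011). Its correction follows Zhang and Zhang (2014) and, for quantile varying coefficients, Dai and Kolar (2021). It uses the density matrix estimate of Powell (1991) and a program like that of Cai et al. (2011). Using differences across scales, with a smoothed indicator, is an idea from multilevel Monte Carlo (Heinrich, 2001; Giles et al., 2015). Kassi and Patilea (2025) use control variates for mean curves, built from neighbours in the pooled design. Ours come from a second visit of the same subject and reduce the variance of the quantile score itself. The lower bound uses the mixture method of Ingster (1993) with a new least favourable model.

Section 2 describes the procedure and Section 3 states the results. Section 4 discusses their limits. All proofs are in the Appendix.

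## 2. The proposed method

### 2.1. Estimation

Put $z=\log(pn)$ and $\kappa=z/n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, $|\cdot|_q$ for vector norms, and $e_k$ for the $k$th unit vector. The numbers $H$, $\sigma$ and $M$ describe the model and are defined in Section 3.

Let $\psi(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi(u)$. Let $\psi_\eta$ be the continuous function that equals $\psi$ outside $(-\eta,\eta)$ and is linear inside. With $f(u\mid x,t)$ the conditional density of the error, define
$$
A(t)=E\{f(0\mid x(t),t)\,x(t)x(t)'\}.
$$
Suppose that $\tilde\beta$ estimates $\beta$ and that $w_k(t)$ estimates $A(t)^{-1}e_k$. For a visit $(t,x,y)$ with residual $\tilde\epsilon=y-x'\tilde\beta(t)$, define
$$
Z=\tilde\beta_k(t)+w_k(t)'x\,\psi(\tilde\epsilon),\qquad Z^\eta=\tilde\beta_k(t)+w_k(t)'x\,\psi_\eta(\tilde\epsilon). \tag{2}
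$$
The mean of $Z$ given $t$ is close to $\beta_k(t)$. The difference $Z-Z^\eta$ is rarely nonzero, while $Z^\eta$ changes little between nearby visits of one subject. We estimate the means of these two parts in different ways.

A *cell of level $l$* is a dyadic interval of length $d_l=2^{-l}$. Fix $K=2^L$ and call the cells of level $L$ *bins*. Let $l_*$ be the largest $l\in\{0,\dots,L\}$ with $d_l^H\ge\sigma$, and put $\eta_l=d_l^{H-1/2}$.

For $l\ge1$, let $\Pi_l$ be the orthogonal projection onto the functions constant on cells of level $l$, and set $\Pi_0=0$. Define
$$
P_l=\Pi_{l+1}-\Pi_l\quad(0\le l<l_*),\qquad P_{l_*}=\Pi_L-\Pi_{l_*}.
$$
These projections are mutually orthogonal and sum to $\Pi_L$.

A group of subjects is *balanced* if each ordered pair of bins contains $(t_{i1},t_{i2})$ for exactly $m$ of them. For such a group, put $Y_{i0}=Z_{i1}$ and, for $1\le l\le l_*$,
$$
Y_{il}=(Z_{i1}-Z_{i1}^{\eta_l})+d_l^{-1}I(t_{i1},t_{i2}\text{ share a cell of level }l)\,(Z_{i1}^{\eta_l}-Z_{i2}^{\eta_l}). \tag{3}
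$$
If $B_i$ is the bin containing $t_{i1}$, our estimate of the $k$th coefficient is
$$
\hat\mu_k=\frac1{mK^2}\sum_i\sum_{l=0}^{l_*}Y_{il}\,P_l(K1_{B_i}). \tag{4}
$$

The two terms in (3) have second moments of order $\eta_l$ and $d_l^{2H-1}/\eta_l$, which explains the choice of $\eta_l$. The inner product of two independent copies of (4) estimates $\|\beta_k\|^2$, and its noise is governed by
$$
D_K=\sum_{l=0}^{l_*}N_l\eta_l^2,\qquad N_l=2^{l+1}\ \ (l<l_*),\quad N_{l_*}=K .
$$
With $\sigma=1$ we have $D_K=K$. With $H=1$ and $\sigma=0$, $D_K$ is only of order $\log K$.

### 2.2. Computational algorithm

Split the subjects into four groups of size $\lfloor n/4\rfloor$. Let $\mathcal C$ be the equally spaced grid on $[0,1]$ with $\lceil\kappa^{-1/3}\rceil$ intervals. Below, "piecewise linear" means continuous and linear between grid points.

**Algorithm 1.**

*Step 1.* For $c\in\mathcal C$, take the first visits in group 1 with $|t-c|\le\kappa^{1/3}$. Let $\tilde\theta_c$ minimize the average of $\rho_\tau(y-x'\theta)$ over these visits, plus $C_1\kappa^{1/3}|\theta|_1$. Find a piecewise linear $\tilde\beta$ that is $M$-Lipschitz in $|\cdot|_1$ and satisfies $|\tilde\beta(c)-\tilde\theta_c|_1\le C_2\kappa^{1/4}$ on $\mathcal C$.

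*Step 2.* For $c\in\mathcal C$, take the first visits in group 2 with $|t-c|\le\kappa^{1/4}$. Let $\tilde A_c$ be the average of $xx'I(|\tilde\epsilon|\le\kappa^{1/4})/(2\kappa^{1/4})$ over these visits. For each $k$, find a piecewise linear $w_k$ that is $M^3$-Lipschitz in $|\cdot|_1$ and satisfies
$$
|w_k(c)|_1\le M,\qquad |\tilde A_cw_k(c)-e_k|_\infty\le C_3\kappa^{1/4},\qquad c\in\mathcal C .
$$

*Step 3.* For each power of two $K$ in $[2,2\kappa^{-1/3}]$, put $m=\lfloor n/(10M^2K^2)\rfloor$. Balance groups 3 and 4 by keeping the first $m$ subjects in each ordered pair of bins. Compute (4) from each group, and let $T_{k,K}$ be the inner product of the two results.

*Step 4.* Return
$$
\hat S=\big\{k\ge1:\ T_{k,K}>C_4\big(\kappa+\sqrt{zD_K}/n\big)\text{ for some }K\big\}.
$$

If a program is infeasible, or a window or pair of bins has too few subjects, return the empty set. Steps 1 and 2 are linear programs, so the total cost is polynomial in $n$ and $p$.

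### 2.3. Selection of tuning parameters

The constants $C_1,\dots,C_4$ are chosen large enough, in that order, depending only on $(\tau,H,M)$. The search over $K$ removes the need to know $r$. Balancing removes the need to know or estimate the density of the visit times. The sparsity $s$ is not used.

When $\sigma=1$, we have $l_*=0$ and the second response is never used. An artificial uniform second time can then be drawn for subjects seen only once.

## 3. Large-sample properties

Write $(x(t),\epsilon(t))$ for the covariates and error at a visit made at time $t$. For a matrix, $|\cdot|_*$ is the largest absolute row sum. Fix $M\ge1$, $r\ge3/2$, $H\in(0,1]$ and $\sigma\in[0,1]$.

**A1.** The $J_i$ are nonrandom. The pair $(x_{ij},\epsilon_{ij})$ is a fixed function of $t_{ij}$, a subject effect and a visit effect. All times and effects are mutually independent, and those of each kind are identically distributed. The times have a density with values in $[1/M,M]$.

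**A2.** At most $s$ of $\beta_0,\dots,\beta_p$ are nonzero, where $s\ge1$. Each has Hölder norm of order $r$ at most $M$. Also $|\beta(t)-\beta(t')|_1\le M|t-t'|$.

**A3.** $|x(t)|_\infty\le M$, and the eigenvalues of $E\{x(t)x(t)'\}$ are at least $1/M$.

**A4.** The density $f(\cdot\mid x,t)$ has $\tau$th quantile zero, is bounded by $M$, is $M$-Lipschitz, and is at least $1/M$ at zero. Also $|A(t)^{-1}|_*\le M$ and $|A(t)-A(t')|_*\le M|t-t'|$.

**A5.** For two distinct visits of one subject at times $t,t'$, put $\omega=\sigma+|t-t'|^H$ and $\Delta=\min\{1,|\epsilon(t)-\epsilon(t')|\}$. Then
$$
|x(t)-x(t')|_\infty\le2M\omega,\qquad E\Delta^2\le M\omega^2,\qquad E\{\Delta^2\mid x(t),\epsilon(t)\}\le M\omega^2\{1+\epsilon(t)^2\}.
$$

Assumption A5 is the sense in which the trajectories have exponent $H$ and the measurement error has size $\sigma$. It is vacuous when $\sigma=1$. It holds with $H=1$ for time-invariant covariates and errors made of an independent Gaussian random intercept and slope, with variance bounded away from zero, plus noise of standard deviation $\sigma$. No moment of $\epsilon(t)$ is assumed to exist.

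Let $\mathcal P$ be the class of laws satisfying A1–A5. Let $\mathcal P(\delta)$ be the subclass with $\|\beta_k\|\ge\delta$ for all $k\in S$. Define, for $H>1/2$,
$$
\delta_n^2=\frac zn+\Big(\frac{\sqrt z}{n}\Big)^{\frac{2r}{2r+1-H}}+\Big(\frac{\sigma^{1-1/(2H)}\sqrt z}{n}\Big)^{\frac{4r}{4r+1}},
$$
and let
$$
\bar\delta_n^2=\frac zn+\Big(\frac{\sqrt z}{n}\Big)^{\frac{4r}{4r+1}}
$$
denote the classical threshold. We take $n\ge2$ throughout.

**Theorem 1.** *Let $H\in(1/2,1]$. Suppose that all $J_i\ge2$, or that $\sigma=1$. There are constants $C_0$ and $C$, depending only on $(\tau,r,H,M)$ and the tuning constants, with the following property. If $C_0s^{12}z\le n$, then under every law in $\mathcal P$, with probability at least $1-1/(pn)$,*

(a) *$\hat S\subseteq S$;*

(b) *$\hat S$ contains every $k\ge1$ with $\|\beta_k\|\ge C\delta_n$.*

*In particular, $\hat S=S$ with this probability on $\mathcal P(C\delta_n)$.*

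**Theorem 2.** *Suppose that $n\le p\le e^n$, that $J_i\le J$, and that $M\ge M_0(\tau,r,H)$. There is $c=c(\tau,r,H,J)>0$ such that every selector $\tilde S$ satisfies*
$$
\sup_{\mathcal P(c\delta)}P(\tilde S\ne S)\ge1-p^{-1/4}
$$
*in each of the following cases:*

(a) *$H\in(1/2,1]$ and $\delta=\delta_n$;*

(b) *$\delta=\bar\delta_n$, $\sigma$ is arbitrary, and either all $J_i=1$ or $H<1/2$.*

When the conditions of both theorems hold, $\delta_n$ is the minimax threshold for exact selection. In case (b) the threshold is $\bar\delta_n$, because Theorem 1 applies with $\sigma=1$.

**Corollary 1.** *Let $H=1$ and $\sigma\le z(z/n)^{1/(2r)}$. Suppose that A1–A5 hold with $M\ge M_0$, that $p\ge n$, and that $C_0s^{12}z\le n$. If $2\le J_i\le J$, the minimax squared threshold is of order $\log p/n$. If all $J_i=1$, it is of order $\bar\delta_n^2$.*

The corollary follows because the last two terms of $\delta_n^2$ are then at most $z/n$. For example, take $r=2$, $\sigma=0$ and $p$ polynomial in $n$. Up to logarithms, the squared estimation rate of Tang et al. (2013) is $n^{-4/5}$. The squared selection threshold is $n^{-8/9}$ with one visit and $n^{-1}$ with two.

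**Remark 1.** The lower bound $\log p/n$ is proved with constant coefficients and constant trajectories. It therefore holds even when whole trajectories are observed and the coefficients are known to be constant. In the setting of Corollary 1, no number of further visits improves on two by more than a constant factor.

## 4. Discussion

The cost of not knowing the shape of a coefficient function depends on the trajectories as well as on the function. For a bounded number of visits, smoothness of the trajectories is of no help below exponent $1/2$. Above $1/2$ it lowers the threshold polynomially when the measurement error is small enough, and at exponent one it removes the nonparametric cost. On the event $\hat S=S$, any estimator refitted on $\hat S$ coincides with its oracle version.

The results have limits. The exponent $12$ in the sparsity condition comes from the preliminary fits and is not claimed to be sharp. The procedure needs valid values of $H$, $\sigma$ and $M$, and its constants are not calibrated for finite samples. The proofs use that the visit times are independent of each other and of the subject. Measurement error of fixed size restores the classical order of the threshold. The boundary $H=1/2$, which includes Ornstein–Uhlenbeck errors, and lower bounds for a growing number of visits are not treated.

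## Appendix

We write $\lesssim$ for an inequality up to a constant, and $\asymp$ when it holds in both directions. Lemmas 1–4 assume the conditions of Theorem 1. These imply that $\kappa\le1/C_0$ is small and that $s\le\kappa^{-1/12}$.

An event holds *with high probability* if it fails with probability $\lesssim e^{-6z}$. We use $O(p^2n)$ such events. For large $C_0$, they all hold together with probability at least $1-1/(pn)$.

By Chernoff's inequality, with high probability each window in Steps 1 and 2 contains at least a constant multiple of its expected number of visits. Likewise each pair of bins contains at least $m$ subjects, since its expected count is at least $2m$ and $n/K^2\ge z\kappa^{-1/3}/4$. Also $mK^2\asymp n$.

**Lemma 1.** *On events of high probability, Steps 1 and 2 are feasible and $\sup_t|\tilde\beta(t)-\beta(t)|_1\lesssim\kappa^{1/4}$. Moreover $\mu_k(t)=E(Z\mid t)$, computed with $\tilde\beta$ and $w_k$ held fixed, satisfies*
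$$
\max_k\sup_t|\mu_k(t)-\beta_k(t)|\lesssim\sqrt\kappa .
$$

*Proof.* Fix $c\in\mathcal C$ and condition on which visits lie in its Step 1 window. They are independent and identically distributed, and their number is $n_c\gtrsim n\kappa^{1/3}$. Put $\varrho=C_2\kappa^{1/4}$ and $\lambda=C_1\kappa^{1/3}$.

In the window, $y-x'\beta(c)=\epsilon+d$ with $|d|\le M^2\kappa^{1/3}$. Let $F$ be the conditional distribution function of $\epsilon$. By A4, for $|u|\le1/(2M^2)$,
$$
E\{\rho_\tau(\epsilon+d-u)-\rho_\tau(\epsilon+d)\mid x,t\}=\int_0^u\{F(u'-d)-\tau\}\,du'\ge\frac{u^2}{4M}-M|d||u| .
$$
For $|v|_1\le\varrho$, moving from $\beta(c)$ to $\beta(c)+v$ therefore raises the expected loss by at least $|v|_2^2/(4M^2)-M^4\kappa^{1/3}\varrho$.

Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and the bounded differences inequality control the empirical increment. Uniformly over $|v|_1\le\varrho$, it differs from its mean by $O(\varrho\sqrt{z/n_c})=O(\varrho\kappa^{1/3})$ with high probability.

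Let $b$ be the $|\cdot|_1$ norm of $v$ on the at most $s$ nonzero coordinates of $\beta$. For large $C_1$ and $|v|_1=\varrho$, the penalized objective increases by at least
$$
\frac{b^2}{4M^2s}-\frac{\lambda\varrho}2+\lambda(\varrho-2b)\ge\frac{\lambda\varrho}2-4M^2s\lambda^2 .
$$
This is positive if $C_2>8M^2C_1$, because $s\kappa^{1/3}\le\kappa^{1/4}$. Convexity gives $|\tilde\theta_c-\beta(c)|_1\le\varrho$. Hence the linear interpolant of $\beta$ is feasible in Step 1, and every feasible $\tilde\beta$ has the stated accuracy.

Now condition on $\tilde\beta$ and on membership of the Step 2 window, which contains $\gtrsim n\kappa^{1/4}$ visits. By A4, each entry of $\tilde A_c$ has mean within $O(\kappa^{1/4})$ of the corresponding entry of $A(c)$. Its summands have size and variance $O(\kappa^{-1/4})$. Bernstein's inequality bounds the deviation by $O\{(z/(n\kappa^{1/2}))^{1/2}\}=O(\kappa^{1/4})$ with high probability.

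By A4, $A(t)^{-1}e_k$ has $|\cdot|_1$ norm at most $M$ and is $M^3$-Lipschitz in that norm. Its linear interpolant is thus feasible in Step 2 for large $C_3$. Every feasible $w_k$ satisfies $\sup_t|A(t)w_k(t)-e_k|_\infty\lesssim\kappa^{1/4}$.

Finally, put $v=\tilde\beta(t)-\beta(t)$. Since $E\{\psi(\tilde\epsilon)\mid x,t\}=-f(0\mid x,t)\,x'v+O(|v|_1^2)$,
$$
\mu_k(t)-\beta_k(t)=\{e_k-A(t)w_k(t)\}'v+O(|v|_1^2)=O(\kappa^{1/2}).\qquad\square
$$

In Lemmas 2–4 we fix $k$ and $K$, and condition on groups 1 and 2 and the events of Lemma 1. Then $Z$ and $Z^\eta$ are bounded by a constant.

**Lemma 2.** *Let $0<\eta\le1$. Then $|Z-Z^\eta|\lesssim I(|\tilde\epsilon|<\eta)$ and $P(|\tilde\epsilon|<\eta\mid t)\lesssim\eta$. For two visits of one subject at given times $t,t'$,*
$$
E(Z_1^\eta-Z_2^\eta)^2\lesssim\omega^2/\eta .
$$

*Proof.* The first two claims follow from the definitions and A4. For real $u,u'$, put $q(u)=\max\{\eta,\min(|u|,1)\}$. Then
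$$
|\psi_\eta(u)-\psi_\eta(u')|\le2\min(1,|u-u'|)/q(u). \tag{5}
$$
For $|u|\le2\eta$, this follows from the Lipschitz constant $1/(2\eta)$ and the bound one on the left side. For $|u|>2\eta$, the left side vanishes unless $|u-u'|\ge|u|/2$.

The functions $\tilde\beta-\beta$ and $w_k$ are bounded and Lipschitz in $|\cdot|_1$. By A5, both $\tilde\beta_k(t)$ and $w_k(t)'x(t)$ change by $O(\omega)$ between the visits, and $\min(1,|\tilde\epsilon_1-\tilde\epsilon_2|)\lesssim\Delta+\omega$. By (5), it remains to bound $E\{(\Delta^2+\omega^2)/q(\tilde\epsilon_1)^2\}$.

On $\{|\tilde\epsilon_1|\ge1\}$ we have $q=1$, and we use $E\Delta^2\lesssim\omega^2$. On the complement, $\epsilon(t)$ is bounded. The conditional part of A5 and the bounded density then give a bound of order
$$
\omega^2\int_{-1}^1\max(\eta,|u|)^{-2}\,du\lesssim\omega^2/\eta .\qquad\square
$$

We now also condition on the bins containing the visit times in groups 3 and 4. The retained subjects remain independent. Let $\bar\mu$ be the step function whose value on a bin $B$ is $E\{\mu_k(t)\mid t\in B\}$. For a step function $u$ on the bins, write $u_l=P_lu$ and
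$$
\|u\|_\eta^2=\sum_l\eta_l\|u_l\|^2,\qquad [u]=\sum_l\frac{\|u_l\|_\infty}{d_l}.
$$
Since $\|u_l\|_\infty\le N_l^{1/2}\|u_l\|$, we have $[u]\lesssim K^{3/2}\|u\|$. Also $\|u\|_\eta\le\|u\|$.

**Lemma 3.** *We have $E\hat\mu_k=\bar\mu$. For each $u$, $\langle u,\hat\mu_k\rangle$ is a sum of independent terms of size $O([u]/n)$, with total variance $O(\|u\|_\eta^2/n)$.*

*Proof.* By (4),
$$
\langle u,\hat\mu_k\rangle=\frac1{mK^2}\sum_i\sum_lu_l(B_i)Y_{il}.
$$
The bound on the terms follows from $|Y_{il}|\lesssim1/d_l$.

Let $E_B$ denote expectation for a subject whose first visit is in bin $B$, averaged over the $K$ possible bins of the second visit. Let $\bar\mu^{\eta}$ be defined like $\bar\mu$, with $Z^\eta$ in place of $Z$. By A1, the mean of $Z^\eta$ at either visit depends only on that visit's bin. For $l\ge1$, therefore,
$$
E_BY_l=\{\bar\mu(B)-\bar\mu^{\eta_l}(B)\}+\bar\mu^{\eta_l}(B)-(\Pi_l\bar\mu^{\eta_l})(B).
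$$
The last term is annihilated by $P_l$, and $E_BY_0=\bar\mu(B)$. Thus $E\hat\mu_k=\sum_lP_l\bar\mu=\bar\mu$.

Write $Y_l=R_l+Q_l$ for the two terms of (3), with $R_0=Y_0$ and $Q_0=0$. Put $\vartheta=(2H-1)/4>0$. For $l\le l'$, Lemma 2 gives
$$
E_B|R_lR_{l'}|\lesssim\eta_{l'}=\sqrt{\eta_l\eta_{l'}}\;2^{-\vartheta(l'-l)}.
$$
The product $Q_lQ_{l'}$ vanishes unless the second bin lies in the cell of level $l'$ containing $B$. This happens for a fraction $d_{l'}$ of the bins, and then $\omega\le2d_{l'}^H$ because $l'\le l_*$. Lemma 2 and the Cauchy–Schwarz inequality give
$$
E_B|Q_lQ_{l'}|\lesssim\frac{d_{l'}}{d_ld_{l'}}\,\frac{d_{l'}^{2H}}{\sqrt{\eta_l\eta_{l'}}}
=\frac{d_{l'}}{d_l}\,\frac{\eta_{l'}^2}{\sqrt{\eta_l\eta_{l'}}}\le\sqrt{\eta_l\eta_{l'}}\;2^{-(l'-l)} .
$$
Both decay factors are summable, so $E_B\{\sum_lu_l(B)Y_l\}^2\lesssim\sum_l\eta_lu_l(B)^2$. Averaging over $B$ proves the variance bound. $\square$

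**Lemma 4.** *On events of high probability,*
$$
\big|T_{k,K}-\|\bar\mu\|^2\big|\lesssim\sqrt\kappa\,\|\bar\mu\|+\kappa+\sqrt{zD_K}/n .
$$

*Proof.* Let $\zeta$ and $\zeta'$ be the independent errors $\hat\mu_k-\bar\mu$ from groups 3 and 4. By Lemma 3 and Bernstein's inequality, for each fixed $u$, with high probability,
$$
|\langle u,\zeta\rangle|\lesssim\sqrt\kappa\,\|u\|_\eta+\kappa[u]. \tag{6}
$$
The same holds for $\zeta'$. Since $\kappa K^3\le8$, taking $u=\bar\mu$ gives
$$
|\langle\bar\mu,\zeta+\zeta'\rangle|\lesssim\sqrt\kappa\,\|\bar\mu\|.
$$

Next take $u=P_l(K1_B)$, for which $\|u\|^2\le N_l$ and $\|u\|_\infty\le N_l$. Here $\langle u,\zeta'\rangle$ is the value of $P_l\zeta'$ on $B$. Applying (6) for every $l$ and $B$ gives
$$
[\zeta']\lesssim\sum_l\Big(\frac{\sqrt{\kappa N_l}}{d_l}+\frac{\kappa N_l}{d_l^2}\Big)\lesssim\sqrt{\kappa K^3}+\kappa K^3\lesssim1 . \tag{7}
$$

We use Talagrand's inequality in the following form (Klein and Rio, 2005). Let $X$ be a sum of independent centred vectors in a Euclidean space, each of norm at most $b$. Suppose that every unit linear functional of $X$ has variance at most $v$. Then, for $y>0$, with probability at least $1-e^{-y}$,
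$$
\|X\|\lesssim E\|X\|+\sqrt{vy}+by .
$$
Apply this to $\zeta'$ with the norm $\|\cdot\|_\eta$. By Lemma 3, we may take $v\lesssim1/n$ and $b\lesssim K^{3/2}/n$. The range of $P_l$ has dimension at most $N_l$, so Lemma 3 also gives $E\|\zeta'\|_\eta^2\lesssim D_K/n$. Hence, with high probability,
$$
\|\zeta'\|_\eta\lesssim\sqrt{D_K/n}+\sqrt\kappa . \tag{8}
$$

Condition on $\zeta'$ and use (6) with $u=\zeta'$. By (7) and (8), $|\langle\zeta',\zeta\rangle|\lesssim\sqrt{zD_K}/n+\kappa$. The lemma follows from
$$
T_{k,K}-\|\bar\mu\|^2=\langle\bar\mu,\zeta+\zeta'\rangle+\langle\zeta',\zeta\rangle .\qquad\square
$$

**Proof of Theorem 1.** If $k\notin S$, Lemma 1 gives $\|\bar\mu\|\lesssim\sqrt\kappa$ for every $K$. By Lemma 4, no $T_{k,K}$ exceeds its threshold when $C_4$ is large. This proves (a).

For (b), take the power of two with $\delta_n^{-1/r}\le K<2\delta_n^{-1/r}$. It is among those used in Step 3, because $\delta_n$ is small, $\delta_n^2\ge\kappa$ and $r\ge3/2$. The definition of $l_*$ gives $d_{l_*}\le\max(1/K,2\sigma^{1/H})$. Hence
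$$
D_K\lesssim z+K^{2-2H}+K\sigma^{2-1/H},
$$
where the term $z$ covers the case $H=1$. By the definition of $\delta_n$, it follows that $\kappa+\sqrt{zD_K}/n\lesssim\delta_n^2$.

It remains to bound $\|\bar\mu\|$ from below. For $0<u\le1$,
$$
\|\beta_k'\|\lesssim u^{-1}\|\beta_k\|+u^{r-1}. \tag{9}
$$
To see this, split $[0,1]$ into intervals with lengths in $[u,2u]$. On each, a Taylor polynomial approximates $\beta_k$ within $O(u^r)$ and its derivative approximates $\beta_k'$ within $O(u^{r-1})$. The $L_2$ norm of the derivative of this polynomial is at most a constant times $u^{-1}$ times its own $L_2$ norm.

Let $\bar\beta_k$ be the step function of conditional means of $\beta_k$ on the bins. On each bin $B$, $|\beta_k-\bar\beta_k|\le\int_B|\beta_k'|$, so $\|\beta_k-\bar\beta_k\|\le\|\beta_k'\|/K$. Use (9) with $u$ a large constant multiple of $1/K$, which is allowed when $C_0$ is large. Together with Lemma 1, this gives
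$$
\|\bar\mu\|\ge\|\beta_k\|/2-O(K^{-r})-O(\sqrt\kappa)\ge\|\beta_k\|/2-O(\delta_n).
$$
Lemma 4 yields $T_{k,K}\ge\|\bar\mu\|^2/2-O(\delta_n^2)$. This exceeds the threshold when $\|\beta_k\|\ge C\delta_n$ and $C$ is large. $\square$

For the lower bound, we use a model in which only the subjects near the quantile respond to the covariate.

Fix a density $f_*$ with $\tau$th quantile zero and bounded derivative. Require that $f_*=f_0>0$ on $[-1,1]$ and that $f_*(u)\gtrsim(1+u^2)^{-1}$. For $\nu$ below a small constant $\nu_0$, we have $f_*(u)\ge f_0e^{-u^2/(2\nu^2)}$, and $\alpha=f_0\nu\sqrt{2\pi}$ is less than one. Let $U$ have density
$$
\{f_*(u)-f_0e^{-u^2/(2\nu^2)}\}/(1-\alpha).
$$

Let $G$ be a centred stationary Gaussian process, plus independent Gaussian visit noise, with total variance $\nu^2$. Given $k$ and a function $\xi$, define a law $P_{k,\xi}$ as follows.

- The visit times are uniform, and $x^{(1)},\dots,x^{(p)}$ are independent time-invariant random signs.
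- With probability $\alpha$ the subject is *central*, and $y(t)=x^{(k)}\xi(t)+G(t)$.
- Otherwise $y(t)=U$ at every visit.

All these ingredients are independent. Write $P_0$ for the law with $\xi=0$.

**Lemma 5.** *Suppose that $h\le1$, that $\sqrt h\lesssim\nu\le\nu_0$, and that $\operatorname{Var}\{G(t)-G(t')\}\lesssim\omega^2$ for distinct visits. Suppose that $\xi\not\equiv0$ and $|\xi^{(j)}|\lesssim ah^{-j}$ for $0\le j\le\lceil r\rceil$, where $a/h^r$ is sufficiently small. Then $P_{k,\xi}\in\mathcal P$ for a constant $M=M_0$, with $S=\{k\}$ and $|\beta_k(t)|\ge|\xi(t)|/2$.*

*Proof.* Since $r\ge3/2$, the ratios $a/\nu$, $a/\nu^2$ and $a/(\nu h)$ are all small. Given the covariates, $y(t)$ has density
$$
f_*(y)+f_0\big\{e^{-(y-x^{(k)}\xi)^2/(2\nu^2)}-e^{-y^2/(2\nu^2)}\big\}. \tag{10}
$$
Its $\tau$th quantile is $\nu Q$, where $Q$ solves
$$
Q=\int_{Q-\Gamma}^{Q}e^{-u^2/2}\,du,\qquad\Gamma=x^{(k)}\xi/\nu .
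$$
By the implicit function theorem, $Q=\Psi(\Gamma)$ near zero, where $\Psi$ is smooth and odd and $\Psi'(0)=1$. Thus (1) holds with $\beta_k=\nu\Psi(\xi/\nu)$ and all other coefficients zero. We have $|\beta_k|\ge|\xi|/2$ and $|\beta_k^{(j)}|\lesssim ah^{-j}$, which gives A2. Assumptions A1 and A3 are immediate.

The term in braces in (10) is $O\{(a/\nu)e^{-y^2/(4\nu^2)}\}$, and its derivative in $y$ is $O(a/\nu^2)$. The error density is therefore bounded, Lipschitz, and $\gtrsim(1+u^2)^{-1}$. Its value at zero is
$$
\lambda(t)=f_0\big\{1+e^{-(\beta_k-\xi)^2/(2\nu^2)}-e^{-\beta_k^2/(2\nu^2)}\big\},
$$
which does not depend on $x$. So $A(t)$ is $\lambda(t)$ times the identity, with $\lambda\asymp1$ and $|\lambda'|\lesssim a/(\nu h)$. This gives A4.

An error increment is $O(|t-t'|)$, plus $G(t)-G(t')$ for a central subject. This gives the unconditional bound in A5. Given $x$ and $\epsilon(t)=u$, a central subject has a determined value $G(t)=g$. The conditional probability of being central is $\lesssim(1+u^2)e^{-g^2/(2\nu^2)}$. Gaussian regression gives
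$$
E[\{G(t)-G(t')\}^2\mid G(t)=g]\lesssim\omega^2(1+g^2/\nu^2).
$$
The product of these two bounds is $\lesssim\omega^2(1+u^2)$, which completes A5. $\square$

For a subject with visit times $T$, let $\Sigma_T$ be the covariance matrix of $G$ at the visits. Put
$$
\|\xi\|_T^2=\sup_{v:\,v'\xi(T)\neq0}\frac{\{v'\xi(T)\}^2}{v'\Sigma_Tv},
$$
with value zero if $\xi(T)=0$. Let $\langle\cdot,\cdot\rangle_T$ be the associated inner product. Removing independent components from $G$ can only increase this norm.

We reveal which subjects are central, which can only help a selector. The one-subject likelihood ratios $\mathcal L_\xi=dP_{k,\xi}/dP_0$ then satisfy
$$
E_0(\mathcal L_\xi\mathcal L_{\xi'})=1+\alpha\big(E\,e^{\langle\xi,\xi'\rangle_T}-1\big). \tag{11}
$$

Let $\bar P_k$ be the law of the whole sample when $\xi$ is drawn from a prior, and let $P_0$ also denote the null law of the sample. Suppose that
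$$
E_0(d\bar P_k/dP_0)^2\le\sqrt p\quad\text{for every }k. \tag{12}
$$
Two applications of the Cauchy–Schwarz inequality give
$$
\frac1p\sum_{k=1}^p\bar P_k(\tilde S=\{k\})\le\frac{p^{1/4}}p\sum_{k=1}^pP_0(\tilde S=\{k\})^{1/2}\le p^{-1/4}.
$$
It therefore suffices to find priors that are supported on the required signals and satisfy (12). Note that $z\le2\log p$.

Fix a smooth positive definite function $\phi$ supported on $[-1,1]$, with $\phi(0)=1$. The normalized autocorrelation of a smooth bump will do. For $h=2^{-L}\le1/2$, put
$$
\phi_b(t)=\phi\{t/h-(2b-1)\},\qquad b=1,\dots,1/(2h).
$$
These functions have disjoint supports, apart from endpoints.

**Lemma 6.** *Let $\sqrt h\le\eta\le1$. Suppose that $G$ has $\nu\asymp\eta$ and satisfies the conditions of Lemma 5. Suppose also that, for every subject and every $b$,*
$$
\|\phi_b\|_T^2\lesssim h^{-2},\qquad E\|\phi_b\|_T^2\lesssim h/\eta^2 . \tag{13}
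$$
*Then the inequality of Theorem 2 holds with $\delta^2=\min\{h^{2r},\ \eta\sqrt{z/h}/n\}$.*

*Proof.* Take $a^2=c_1\delta^2$ with $c_1$ small, and let $\xi_\theta=a\sum_b\theta_b\phi_b$ with independent random signs $\theta_b$. By Lemma 5, every such law lies in $\mathcal P$ and has $\|\beta_k\|\gtrsim a$.

At most $J$ of the vectors $\phi_b(T)$ are nonzero. For any real $v_b$, therefore,
$$
\Big\|\sum_bv_b\phi_b\Big\|_T^2\le J\sum_bv_b^2\|\phi_b\|_T^2 . \tag{14}
$$
Let $\tilde\theta$ be an independent copy of $\theta$. For subject $i$, put $W_i=\langle\xi_\theta,\xi_{\tilde\theta}\rangle_{T_i}$, and take expectations over $T_i$ only. By (13) and (14), $|W_i|\lesssim a^2h^{-2}\lesssim c_1$ and $E|W_i|\lesssim a^2/\eta^2$. Since $\alpha\asymp\eta$ and $r\ge3/2$,
$$
\alpha\sum_iEW_i^2\lesssim\frac{na^4}{\eta h^2}\le c_1^2h^{2r-2}\sqrt{z/h}\le c_1^2\sqrt z .
$$

Also $\alpha\sum_iEW_i=\theta'N\tilde\theta$ for a positive semidefinite matrix $N$. By (13) and (14), its operator norm is $\lesssim na^2h/\eta\le c_1\sqrt{zh}$. Consequently
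$$
E\exp(\theta'N\tilde\theta)\le E\exp(|N\tilde\theta|_2^2/2)\le\exp\{O(c_1^2z)\},
$$
because $|\tilde\theta|_2^2\le1/h$. Now use (11) and the inequality $e^W\le1+W+W^2$ for $|W|\le1$. The left side of (12) is at most $\exp\{O(c_1^2z)\}$, so (12) holds for small $c_1$. $\square$

**Proof of Theorem 2.** It suffices to treat the parametric and nonparametric parts of the threshold separately.

*The term $z/n$.* Let $G$ be constant in time with a small fixed variance $\nu^2$. Let $\xi\equiv a$ with $a^2=c_1z/n$, which is small because $z\le2n$. Lemma 5 applies with $h=1$, and $\|\xi\|_T^2=a^2/\nu^2$. By (11), the left side of (12) is at most $\exp\{O(na^2)\}$. So (12) holds for small $c_1$.

*The remaining terms in case (a).* Fix $h=2^{-L}\le1/2$. Define $l_*$ as in Section 2.1, and put $d_*=d_{l_*}$, $\eta=d_*^{H-1/2}$ and $\vartheta=(2H-1)/4$. Then $\sqrt h\le\eta\le1$ and $\sigma\le\eta$.

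Let $G_l$ be independent centred Gaussian processes with covariances $\phi\{(t-t')/d_l\}$. Let $\gamma_j$ be independent standard normal visit effects. At visit $j$, set
$$
G=c_0\Big\{\sum_{l=0}^{l_*}v_lG_l(t_j)+\sigma\gamma_j\Big\},\qquad v_l=\eta\,d_l^{1/2}\min(d_l/d_*,\,1/d_l)^{\vartheta},
$$
where $c_0$ is a small constant. Direct calculation gives
$$
v_0=\eta,\qquad v_{l_*}=d_*^H,\qquad v_l\le d_l^H(d_*/d_l)^\vartheta,\qquad\sum_lv_l^2\lesssim\eta^2,\qquad\sum_l\frac{d_l}{v_l^2}\lesssim\eta^{-2}. \tag{15}
$$
Thus $\nu\asymp\eta$, and $\nu\le\nu_0$ for small $c_0$. Since $1-\phi(u)\lesssim\min(1,u^2)$, (15) also gives
$$
\operatorname{Var}\{G(t)-G(t')\}\lesssim\sigma^2+\sum_lv_l^2\min(1,|t-t'|/d_l)^2\lesssim\omega^2 .
$$

We next check (13). For every $T$,
$$
\|\phi_b\|_T^2\lesssim d_*^{-2H}\le h^{-2}. \tag{16}
$$
If $l_*=L$, then $\phi_b(t)=\operatorname{Cov}\{G_L(t),G_L((2b-1)h)\}$, and the Cauchy–Schwarz inequality gives $\|\phi_b\|_T^2\le(c_0v_L)^{-2}$. If $l_*<L$, then $\sigma\gtrsim d_*^H$, and the visit noise gives $\|\phi_b\|_T^2\le J(c_0\sigma)^{-2}$.

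The norm is zero unless a visit falls in the support of $\phi_b$, which has probability $O(h)$. Given such a visit, let $\varrho$ be its distance to the subject's nearest other visit.

- The event $\varrho<2d_*$ has probability $O(d_*)$. On it we use (16).
- For $l<l_*$, the event $d_l\le\varrho<2d_l$ has probability $O(d_l)$. On it, no other visit lies inside the support of $\phi_b$, and the value of $G_l$ at this visit is independent of its values at the others. Hence $\|\phi_b\|_T^2\le(c_0v_l)^{-2}$.
- If the subject has only one visit, then $\|\phi_b\|_T^2\le\nu^{-2}$.

By (15),
$$
E\|\phi_b\|_T^2\lesssim h\Big(d_*^{1-2H}+\sum_ld_l/v_l^2+\nu^{-2}\Big)\lesssim h/\eta^2 .
$$

Lemma 6 now applies. Since $d_*\ge\max(h,\sigma^{1/H})$, it gives the lower bound with
$$
\delta^2\gtrsim\min\Big\{h^{2r},\ \big(h^{H-1}+\sigma^{1-1/(2H)}h^{-1/2}\big)\frac{\sqrt z}n\Big\}.
$$
Choose $h$ so that $h^{2r}$ has the order of the sum of the last two terms of $\delta_n^2$. The minimum then has the same order, which proves (a).

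*Case (b).* If all $J_i=1$, take $G$ constant in time with a small fixed variance. Then (13) holds with $\eta=1$.

If $H<1/2$, take $G=c_0\sum_{l=0}^Ld_l^HG_l$. Its variance is of constant order, and its increments have variance $O(|t-t'|^{2H})$. The preceding argument applies with $d_*=h$ and $v_l=d_l^H$. It gives $\|\phi_b\|_T^2\lesssim h^{-2H}$ and
$$
E\|\phi_b\|_T^2\lesssim h\sum_ld_l^{1-2H}\lesssim h .
$$
So (13) again holds with $\eta=1$.

In both cases, Lemma 6 with $h\asymp(\sqrt z/n)^{2/(4r+1)}$ gives the second term of $\bar\delta_n^2$. $\square$

## References

Belloni, A., Chernozhukov, V., 2011. $\ell_1$-penalized quantile regression in high-dimensional sparse models. Ann. Statist. 39, 82–130.

Butucea, C., Stepanova, N., 2017. Adaptive variable selection in nonparametric sparse additive models. Electron. J. Stat. 11, 2321–2357.

Cai, T.T., Liu, W., Luo, X., 2011. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. J. Amer. Statist. Assoc. 106, 594–607.

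Cai, T.T., Yuan, M., 2011. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. Ann. Statist. 39, 2330–2355.

Dai, R., Kolar, M., 2021. Inference for high-dimensional varying-coefficient quantile regression. Electron. J. Stat. 15, 5696–5757.

Giles, M.B., Nagapetyan, T., Ritter, K., 2015. Multilevel Monte Carlo approximation of distribution functions and densities. SIAM/ASA J. Uncertain. Quantif. 3, 267–295.

Hastie, T., Tibshirani, R., 1993. Varying-coefficient models. J. Roy. Statist. Soc. Ser. B 55, 757–796.

Heinrich, S., 2001. Multilevel Monte Carlo methods. In: Large-Scale Scientific Computing. Springer, pp. 58–67.

Honda, T., Ing, C.-K., Wu, W.-Y., 2019. Adaptively weighted group Lasso for semiparametric quantile regression models. Bernoulli 25, 3311–3338.

Ingster, Yu.I., 1993. Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. Math. Methods Statist. 2.

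Ingster, Yu.I., Stepanova, N., 2014. Adaptive variable selection in nonparametric sparse regression. J. Math. Sci. 199, 184–201.

Kalogridis, I., Van Aelst, S., 2021. Robust optimal estimation of location from discretely sampled functional data. arXiv:2008.00782.

Kassi, O., Patilea, V., 2025. Optimal inference for the mean of random functions. arXiv:2504.11025.

Kim, M.-O., 2007. Quantile regression with varying coefficients. Ann. Statist. 35, 92–108.

Klein, T., Rio, E., 2005. Concentration around the mean for maxima of empirical processes. Ann. Probab. 33, 1060–1077.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Lin, X., Carroll, R.J., 2000. Nonparametric function estimation for clustered data when the predictor is measured without/with error. J. Amer. Statist. Assoc. 95, 520–534.

Patilea, V., Saidi, M., 2026. Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

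Powell, J.L., 1991. Estimation of monotonic regression models under quantile restrictions. In: Nonparametric and Semiparametric Methods in Econometrics and Statistics. Cambridge University Press, pp. 357–384.

Tang, Y., Wang, H.J., Zhu, Z., 2013. Variable selection in quantile varying coefficient models with longitudinal data. Comput. Statist. Data Anal. 57, 435–449.

Wainwright, M.J., 2009. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Trans. Inform. Theory 55, 5728–5741.

Wang, H.J., Zhu, Z., Zhou, J., 2009. Quantile regression in partially linear varying coefficient models. Ann. Statist. 37, 3841–3866.

Wang, L., Li, H., Huang, J.Z., 2008. Variable selection in nonparametric varying-coefficient models for analysis of repeated measurements. J. Amer. Statist. Assoc. 103, 1556–1569.

Wang, N., 2003. Marginal nonparametric kernel regression accounting for within-subject correlation. Biometrika 90, 43–52.

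Zhang, C.-H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. J. Roy. Statist. Soc. Ser. B 76, 217–242.
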